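# When Simple Decrease Gives Strong Convergence of Trust Region Algorithms for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust region algorithms solve a continuously differentiable system $F(x)=0$ by minimizing a convex penalty $h(F(x))$. If every step that reduces the penalty is accepted, the classical theory gives only one stationary accumulation point. We study when all accumulation points are stationary. The iterates and the model matrices are assumed bounded, the radius is enlarged to at most $c_1$ times the step length, and after a poor step it is multiplied by at most $c_4$. Let $\Gamma_1=c_1$ and $\Gamma_p=c_1^2(1+c_1)^{p-2}$ for $p\ge2$. We prove that if there are at most $p$ stationary accumulation points and $c_4\Gamma_p<1$, then there are no other accumulation points. Polynomial examples show that this threshold is exact when $p\le2$ or $c_1\ge(1+\sqrt5)/2$. If the Jacobian is locally Lipschitz and $c_1c_4<1$, then for almost every affine perturbation of $F$ either the residual tends to zero or the iterates converge to a stationary point. The last statement is false whenever $c_1c_4\ge1$.

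**Key words:** nonlinear equations, trust region, simple decrease, strong convergence.

## 1. Introduction

Let $F:\Re^n\to\Re^m$ be continuously differentiable, with Jacobian $J(x)$. The system

$$F(x)=0 \tag{1.1}$$

is commonly treated through the problem

$$\min_{x\in\Re^n}\ P(x)\equiv h(F(x)), \tag{1.2}$$

where the penalty $h:\Re^m\to\Re$ is convex, $h(0)=0$, and $h$ is positive elsewhere. Any norm is such a penalty.

A trust region algorithm accepts a trial step if the actual reduction of $P$ is at least $c_0$ times the predicted one. The algorithm is called *weakly* convergent if some accumulation point of the iterates is stationary, and *strongly* convergent if all of them are.

Weak convergence holds for $c_0=0$. This was proved by Powell (1975, 1984) for smooth functions and by Yuan (1985) for (1.2). Strong convergence is classical for smooth functions when $c_0>0$; see Moré (1983). For (1.2) it is Theorem 3.4 of Yuan (1994), which assumes $c_0>0$ and bounded iterates, radii and model matrices.

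Yuan (1994) nevertheless favours $c_0=0$, since a better point is then never discarded, and he regards the two cases as fundamentally different. Yuan (1998) confirmed the difference with an example in which the iterates cycle near three points, only one of them stationary. Strong convergence under simple decrease is known for modified algorithms that tie the radius to a measure of stationarity; see Conn, Scheinberg and Vicente (2009). For the classical update with $c_0=0$, the recent account of Rieussec and Bastin (2026) records weak convergence and Yuan's example, and recommends $c_0>0$ when more is wanted.

We extend Theorem 3.4 of Yuan (1994) to $c_0=0$ without modifying the algorithm. In view of the example, some further hypothesis is unavoidable. We use a standard restriction on enlarging the radius, and relate the expansion factor $c_1$ and the contraction factor $c_4$ to the number $p$ of stationary accumulation points. Define

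$$\Gamma_1=c_1,\qquad \Gamma_p=c_1^2(1+c_1)^{p-2}\quad(p\ge2). \tag{1.3}$$

For bounded iterates and matrices, our main theorem gives strong convergence if $c_4\Gamma_p<1$. When $c_1=2$ and $p=1,2,3,4$, this asks that $c_4$ be less than $1/2$, $1/4$, $1/12$, $1/36$ respectively, and none of these bounds can be relaxed.

The algorithm is stated in Section 2, and the main theorem is proved in Section 3. Section 4 shows that the threshold is exact if $p\le2$ or $c_1\ge(1+\sqrt5)/2$. In Section 5 we consider systems with locally Lipschitz Jacobians. Under the same assumptions on the algorithm, strong convergence with $c_0=0$ holds for almost every affine perturbation of every such system if and only if $c_1c_4<1$.

## 2. Trust Region Algorithms

We work in the framework of Yuan (1994). Fix a norm $\|\cdot\|$ on $\Re^n$, and write $F_k=F(x_k)$, $J_k=J(x_k)$ and $P_k=P(x_k)$. The trial step $s_k$ is a solution of

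$$\min\ \phi_k(d)\equiv h(F_k+J_kd)+\tfrac12d^TB_kd\qquad\text{s. t.}\quad\|d\|\le\Delta_k, \tag{2.1}$$

where $B_k$ is symmetric. Put

$$Pred_k=\phi_k(0)-\phi_k(s_k),\qquad Ared_k=P_k-P(x_k+s_k),\qquad r_k=\frac{Ared_k}{Pred_k}. \tag{2.2}$$

The iterate and the radius are updated by

$$x_{k+1}=\begin{cases}x_k+s_k&\text{if }r_k\ge c_0,\\ x_k&\text{otherwise,}\end{cases} \tag{2.3}$$

$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\ c_1\Delta_k]&\text{if }r_k\ge c_2,\\ [c_3\|s_k\|,\ c_4\Delta_k]&\text{otherwise.}\end{cases} \tag{2.4}$$

**Algorithm 2.1**

Step 1. *Choose $x_1$, $\Delta_1>0$, $B_1$, and constants $0<c_3<c_4<1<c_1$, $0\le c_0\le c_2<1$, $c_2>0$. Set $k:=1$.*

Step 2. *Compute $s_k$ from (2.1). Stop if $F_k=0$ or $Pred_k=0$.*

Step 3. *Obtain $x_{k+1}$ and $\Delta_{k+1}$ from (2.3) and (2.4).*

Step 4. *Choose $B_{k+1}$, increase $k$ by one and return to Step 2.*

Iteration $k$ is called *successful* if $r_k\ge c_2$. A successful step is always accepted, and an unsuccessful step may be accepted too.

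When $c_0=0$ we shall require that the radius is enlarged only on the evidence of a step of comparable length:

$$\Delta_{k+1}\le\max\{\Delta_k,\ c_1\|s_k\|\}. \tag{2.5}$$

This follows from (2.4) and the familiar rule

$$\Delta_{k+1}\le\Delta_k\quad\text{whenever}\quad\|s_k\|<\Delta_k, \tag{2.6}$$

which Yuan (1994) assumes in his local analysis. For instance, the update of Fletcher (1987) satisfies (2.6) with $c_1=2$ and $c_4=1/4$.

Two instances with $B_k=0$ will supply examples. In the Levenberg-Marquardt subproblem (Moré (1978)), both $h$ and $\|\cdot\|$ are the 2-norm. In the subproblem of Duff, Nocedal and Reid (1987), $h$ is the 1-norm and $\|\cdot\|$ is the $\infty$-norm.

**Definition 2.2** *A point $x$ is stationary if $\eta(x)=0$, where*

$$\eta(x)=\max_{\|d\|\le1}\ [P(x)-h(F(x)+J(x)d)]. \tag{2.7}$$

The function $\eta$ is continuous and nonnegative. Every solution of (1.1) is stationary. The following descent estimate is standard.

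**Lemma 2.3** *If $M>0$ and $d^TB_kd\le M\|d\|^2$ for all $d$, then*

$$Pred_k\ge\tfrac12\eta(x_k)\min\{1,\ \Delta_k,\ \eta(x_k)/M\}. \tag{2.8}$$

**Proof** Let $d$ attain the maximum in (2.7) at $x_k$, and let $t$ be the minimum in (2.8). By convexity, $Pred_k\ge\phi_k(0)-\phi_k(td)\ge t\eta(x_k)-\frac12Mt^2\ge\frac12t\eta(x_k)$. □

In particular, the algorithm can stop only at a stationary point.

## 3. Global Convergence

The following assumption is in force throughout this section.

**Assumption 3.1** *Algorithm 2.1 generates an infinite bounded sequence $\{x_k\}$, and*

$$-M_k\|d\|^2\le d^TB_kd\le M\|d\|^2\qquad\text{for all }d\text{ and }k, \tag{3.1}$$

*where $M>0$, $0<M_1\le M_2\le\cdots$ and $\sum_k1/M_k=\infty$.*

Bounded matrices satisfy (3.1). The values $P_k$ are nonincreasing and tend to a limit $P^*\ge0$, which is the value of $P$ at every accumulation point.

We first show that the iterates cannot keep returning to a non-stationary point with a small radius. The proof is a local form of the summation argument of Powell (1975, 1984).

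**Lemma 3.2** *If $y$ is not stationary, there is $\tau>0$ such that $\Delta_k\ge\tau$ and $Pred_k\ge\tau$ for all large $k$ with $\|x_k-y\|\le\tau$.*

**Proof** By (2.8) and the continuity of $\eta$, there are $a,\epsilon>0$ such that

$$Pred_k\ge a\min\{\Delta_k,\epsilon\}\qquad\text{if }x_k\in U\equiv\{x:\|x-y\|\le2\epsilon\}. \tag{3.2}$$

Consider only $k$ so large that $P_k-P^*<c_2a\epsilon$. A successful iteration with $x_k\in U$ then has $\Delta_k<\epsilon$ and $P_k-P_{k+1}\ge c_2a\Delta_k$. Define

$$\Phi_k=\Delta_k+\frac{c_1-c_4}{c_2a}(P_k-P^*)>0.$$

In both cases of (2.4) we obtain

$$\Phi_{k+1}\le\Phi_k-(1-c_4)\Delta_k\qquad\text{if }x_k\in U. \tag{3.3}$$

Suppose that $\|x_k-y\|\le\epsilon$ and $\Phi_k<(1-c_4)\epsilon$. By (3.3) and induction, all later iterates lie in $U$, and

$$\sum_{j\ge k}\Delta_j\le\frac{\Phi_k}{1-c_4}<\epsilon. \tag{3.4}$$

Hence $s_j\to0$ and $Pred_j\ge a\|s_j\|$. Since $h$ is locally Lipschitz and $J$ is continuous,

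$$Pred_j-Ared_j=P(x_j+s_j)-\phi_j(s_j)\le o(\|s_j\|)+\tfrac12M_j\|s_j\|^2.$$

At an unsuccessful iteration the left side exceeds $(1-c_2)a\|s_j\|$. For large $j$ this forces $M_j\|s_j\|\ge(1-c_2)a$. Therefore (2.4) gives

$$M_{j+1}\Delta_{j+1}\ge\min\{M_j\Delta_j,\ c_3(1-c_2)a\}$$

for all large $j$. So $M_j\Delta_j$ is bounded away from zero, which is incompatible with (3.4) and $\sum1/M_j=\infty$.

Thus $\Phi_k\ge(1-c_4)\epsilon$ for all large $k$ with $\|x_k-y\|\le\epsilon$. As $P_k\to P^*$, we have $\Delta_k\ge(1-c_4)\epsilon/2$ for all large such $k$, and (3.2) completes the proof. □

Let $k_1<k_2<\cdots$ be the successful iterations, and put $\rho_i=\Delta_{k_i}$.

**Lemma 3.3** *Suppose that some accumulation point of $\{x_k\}$ is not stationary. Then:*

*(i) there are infinitely many successful and infinitely many unsuccessful iterations;*

*(ii) every accumulation point of $\{x_{k_i}\}$ is stationary;*

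*(iii) $R\equiv\limsup\rho_i$ is positive, and it is finite if (2.5) holds;*

*(iv) $c_0=0$.*

**Proof** Fix $\gamma>0$. Since $P_k-P_{k+1}\to0$, Lemma 3.2 shows that the iterates from which a step with $r_k\ge\gamma$ is accepted can accumulate only at stationary points. With $\gamma=c_2$ this gives (ii), and shows that infinitely many iterations are unsuccessful.

Lemma 3.2 also shows that $\Delta_k$ does not tend to zero, so infinitely many iterations are successful. Because $\Delta_k\le c_1\rho_i$ for $k_i<k\le k_{i+1}$, we have $R>0$. Successful steps join points of a bounded set, so (2.5) makes the radii bounded.

Finally, by (i), every $x_k$ equals some $x_j$ with $j\ge k$ from which the step is accepted. If $c_0>0$, the choice $\gamma=c_0$ would make all accumulation points stationary. □

The next lemma is the key step. If $c_1c_4<1$, an expansion followed by a failure is a net contraction. The radius can therefore recover only through two successful iterations in a row, and the first of these steps must join two nearly stationary points.

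**Lemma 3.4** *Suppose that (2.5) holds, that $c_1c_4<1$, and that some accumulation point is not stationary. Then for every $t\in(c_1c_4R,\ R)$ there are stationary accumulation points $z,z'$ with*

$$\|z-z'\|\le t\le c_1\|z-z'\|. \tag{3.5}$$

**Proof** If $k_{i+1}>k_i+1$, then (2.4) gives

$$\rho_{i+1}\le c_1c_4\rho_i<\rho_i. \tag{3.6}$$

This happens infinitely often, so $\liminf\rho_i\le c_1c_4R<t<R$. Hence there are infinitely many $i$ with $\rho_i\le t<\rho_{i+1}$. For these $i$, (3.6) shows that $k_{i+1}=k_i+1$, and (2.5) gives

$$\|s_{k_i}\|\le\rho_i\le t<\rho_{i+1}\le c_1\|s_{k_i}\|,\qquad s_{k_i}=x_{k_{i+1}}-x_{k_i}. \tag{3.7}$$

Pass to a subsequence along which $x_{k_i}\to z$ and $x_{k_{i+1}}\to z'$. Both limits are stationary by Lemma 3.3(ii), and (3.5) follows. □

We can now prove the main result.

**Theorem 3.5** *Under Assumption 3.1, every accumulation point of $\{x_k\}$ is stationary in each of the following cases:*

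*(a) $c_0>0$;*

*(b) $c_0=0$, (2.5) holds, there are at most $p$ stationary accumulation points, and $c_4\Gamma_p<1$.*

**Proof** Case (a) is Lemma 3.3(iv). In case (b), suppose that the conclusion fails. The numbers $\Gamma_p$ increase with $p$, so $c_1c_4<1$ and Lemma 3.4 applies. It shows that the set $Z$ of stationary accumulation points has at least two elements. Decreasing $p$ if necessary, we may assume that $Z$ has exactly $p\ge2$ elements. Put

$$a_j=(1+c_1)^{j-1}c_1c_4R,\qquad j=1,\dots,p-1.$$

Then $c_1a_j\le c_4\Gamma_pR<R$.

Only finitely many distances occur between points of $Z$. Taking $t$ slightly above $a_1$ in (3.5), we find such a distance in $(0,a_1]$. Taking $t$ slightly above $c_1a_j$, we find such a distance $d_j$ with

$$a_j<d_j\le c_1a_j,\qquad j=1,\dots,p-1. \tag{3.8}$$

We claim that, for $j=1,\dots,p-1$, the set $Z$ can be partitioned into $p-j$ classes whose diameters add up to at most $a_j$. For $j=1$, put two points at distance at most $a_1$ into one class, and let the other classes be singletons. Given the partition for $j$, two points at distance $d_j>a_j$ must lie in different classes. Merging these classes raises the sum of the diameters by at most $d_j$. The new sum is at most $(1+c_1)a_j=a_{j+1}$, which proves the claim.

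For $j=p-1$, the claim says that $Z$ has diameter at most $a_{p-1}$. This contradicts (3.8). □

Case (a) contains Theorem 3.4 of Yuan (1994), with a Powell-type lower bound on $B_k$. The new content is case (b). Its counting hypothesis holds whenever at most $p$ stationary points have the value $P^*$.

**Corollary 3.6** *Let $c_0\ge0$ and $c_1c_4<1$, and let (2.5) hold. Suppose that no two stationary points share a positive value of $P$. Then either $F(x_k)\to0$, or $\{x_k\}$ converges to a stationary point.*

**Proof** If $P^*=0$, every accumulation point solves (1.1), so $F(x_k)\to0$. Otherwise Theorem 3.5 applies with $p=1$, and the bounded sequence $\{x_k\}$ has only one accumulation point. □

If the radius changes by fixed powers of one number, for example by $2$ and $1/4$, the bound on $p$ can be dropped for almost every initial radius.

**Theorem 3.7** *Suppose that only countably many stationary points fail to solve (1.1), and let $\gamma>1$. There is a countable set $E\subset(0,\infty)$, depending only on $F$, $h$, $\|\cdot\|$ and $\gamma$, with the following property. If $\Delta_1\notin E$, $c_1c_4<1$, (2.6) holds, and every $\Delta_{k+1}/\Delta_k$ is an integer power of $\gamma$, then all accumulation points are stationary.*

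**Proof** Let $E$ consist of the numbers $\gamma^j\|z-z'\|$, where $j$ is an integer and $z\ne z'$ are stationary points that do not solve (1.1). Suppose that there is a non-stationary accumulation point. Then $P^*>0$.

In (3.7) the radius increases, so $\|s_{k_i}\|=\rho_i$ by (2.6). Only finitely many numbers $\Delta_1\gamma^j$ lie in $[t/c_1,t]$, so the limit $\|z-z'\|$ is one of them. Thus $\Delta_1\in E$. □

In two further situations, no relation between $c_1$ and $c_4$ is needed.

**Theorem 3.8** *Let $c_0\ge0$ and let (2.5) hold. All accumulation points are stationary in each of the following cases:*

*(a) there is $\beta>0$ such that $d^TB_kd\ge\beta\|d\|^2$ for all $d$ and $k$;*

*(b) there is at most one stationary accumulation point, and $\Delta_{k+1}\le\frac12\|s_k\|$ at every unsuccessful iteration.*

**Proof** Suppose not. We shall find $\vartheta\in(0,1)$ and $\epsilon_i\to0$ such that

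$$\rho_{i+1}\le\begin{cases}\max\{\rho_i,\epsilon_i\}&\text{if }k_{i+1}=k_i+1,\\ \max\{\vartheta\rho_i,\epsilon_i\}&\text{otherwise.}\end{cases} \tag{3.9}$$

The second case occurs infinitely often, so (3.9) implies $\rho_i\to0$, contrary to Lemma 3.3(iii).

(a) The strong convexity of $\phi_k$ gives $Pred_k\ge\frac12\beta\|s_k\|^2$. Hence $s_{k_i}\to0$, and (3.9) holds with $\vartheta=c_4$ and $\epsilon_i=c_1\|s_{k_i}\|$.

(b) By Lemma 3.3(ii), $\ell_i\equiv\|x_{k_{i+1}}-x_{k_i}\|$ tends to zero. We verify (3.9) with $\vartheta=3/4$ and $\epsilon_i=2c_1\ell_i$. If no step strictly between $k_i$ and $k_{i+1}$ is accepted, then $\|s_{k_i}\|=\ell_i$, and (3.9) follows from (2.5) and the contraction rule.

Otherwise let $s_j$ be the first such accepted step, and put $j'=k_{i+1}-1$. For $j<l\le j'$ we have $\|s_l\|\le\|s_{l-1}\|-\|s_l\|$. The triangle inequality gives

$$\|s_j\|\le\ell_i+\rho_i+\sum_{l=j+1}^{j'}\|s_l\|\le\ell_i+\rho_i+\|s_j\|-\|s_{j'}\|.$$

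Therefore $\rho_{i+1}\le\frac12\|s_{j'}\|\le\frac12(\rho_i+\ell_i)\le\max\{\frac34\rho_i,\frac32\ell_i\}$. □

## 4. Examples of Non-convergence

Yuan (1994) mentions the constants $c_0=0$, $c_1=2$, $c_2=c_3=1/4$, $c_4=1/2$. They lie exactly on the boundary $c_1c_4=1$. Apply them, with the Duff-Nocedal-Reid subproblem, to the system

$$v\left(1+\tfrac12u(u-1)\right)=0,\qquad 1+u^2(u-1)-\tfrac12vu(u-1)^2=0. \tag{4.1}$$

At $(0,v)$ with $0<v\le1$ and radius 1, the step is $(1,-v/2)$ and the ratio is $1/3$. At $(1,v)$ with $0<v<1$ and radius 2, the step is $(-1,-v/2)$ and the ratio is $v/(2+2v)\in(0,1/4)$. If the radius is doubled and halved in turn, the iterates are

$$(0,1),\quad(1,\tfrac12),\quad(0,\tfrac14),\quad(1,\tfrac18),\ \dots$$

The accumulation point $(1,0)$ is not stationary. The next theorem extends this construction.

**Theorem 4.1** *Let the constants be as in Algorithm 2.1, with $c_0=0$ and $c_4\Gamma_p\ge1$. Suppose that $p\le2$ or $c_1\ge(1+\sqrt5)/2$. Then there are a polynomial system with $m=n$ and a bounded run of Algorithm 2.1, using the Duff-Nocedal-Reid subproblem and satisfying (2.6), such that:*

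*(i) every subproblem has a unique solution, and every step strictly reduces $P$;*

*(ii) at most $p$ stationary points have the value $P^*$;*

*(iii) one accumulation point is not stationary.*

**Proof** We may assume that $p$ is the least integer with $c_4\Gamma_p\ge1$.

*The cycle.* We construct real numbers $u_0,\dots,u_{T-1}$, with $u_T=u_0$, and radii $1=\delta_0\le\dots\le\delta_{T-1}=1/c_4$ such that

$$|u_{j+1}-u_j|=\delta_j,\quad\delta_{j+1}\le c_1\delta_j\quad(j\le T-2),\qquad|u_0-u_{T-1}|\le\delta_{T-1}. \tag{4.2}$$

The set $Z=\{u_0,\dots,u_{T-2}\}$ will have $p$ elements, and $y=u_{T-1}$ will not belong to it.

Put $u_0=0$ and $u_1=1$. If $p=1$, take $T=2$; then (4.2) holds because $1/c_4\le c_1$.

If $p\ge2$, take $T=2p-1$. Suppose that $i<p-2$, that $u_0,\dots,u_{2i+1}$ span an interval of length $(1+c_1)^i$, and that $u_{2i+1}$ is an end point of it. Move outwards from $u_{2i+1}$ by $c_1(1+c_1)^i$ to a new point $u_{2i+2}$. Let $u_{2i+3}$ be the opposite end point, which is at distance $(1+c_1)^{i+1}$ from $u_{2i+2}$. Successive step lengths have ratio $c_1$ or $(1+c_1)/c_1$. The second ratio occurs only if $p\ge3$, and it is then at most $c_1$.

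This defines $u_0,\dots,u_{T-2}$. They form $p$ distinct points spanning an interval of length $D=(1+c_1)^{p-2}=\delta_{T-3}$. By the minimality of $p$, we have $D\le\Gamma_{p-1}<1/c_4\le c_1^2D$. Put $\delta_{T-2}=\min\{c_1D,1/c_4\}>D$. Obtain $y$ by moving this distance from the end point $u_{T-2}$ across the interval. Then $y\notin Z$ and $|y-u_0|\le\delta_{T-2}$, so (4.2) holds.

*The system.* Write $\sigma_j=u_{j+1}-u_j$, and choose $\theta\in(0,1)$ with $(1-\theta)/(1+\theta)\ge c_2$. Let

$$\pi(u)=\kappa(u-y)\prod_{z\in Z}(u-z)^2,\qquad q(u)=\pi(u)\left(1+t(u-y)^2\right),$$

where $\kappa$ is fixed by $q'(y)=\pi'(y)=-1/\sigma_{T-1}$. Choose $t\ge0$ so that $-2$ is not a critical value of $q$. This excludes at most the finitely many critical values of the rational function $-(2+\pi(u))/((u-y)^2\pi(u))$.

Let $e_0,\dots,e_{T-1}$ be the unit vectors of $\Re^T$, with $e_T=e_0$. By Hermite interpolation there are polynomials $E_j:\Re\to\Re^T$ and $b_j:\Re\to\Re$, of degree at most $2p+1$, which vanish on $Z\cup\{y\}$ and satisfy

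$$E_j'(u_j)=-\frac{\theta}{\sigma_j}e_{j+1}\quad(j\le T-1),\qquad b_j'(u_j)=-\frac{\theta}{\sigma_j}\quad(j\le T-2),\qquad b_{T-1}\equiv0.$$

Let $\omega(u)=(u-y)\prod_{z\in Z}(u-z)$. For large $K$,

$$\|E_j(u)\|_1+|b_j(u)|<1+K\omega(u)^2\qquad\text{for all }u\text{ and }j. \tag{4.3}$$

Indeed, the left side is less than 1 near the zeros of $\omega$, and elsewhere its ratio to $\omega^2$ is bounded. For $x=(u,v)\in\Re\times\Re^T$, define

$$F(u,v)=\begin{pmatrix}(1+K\omega(u)^2)\,v+\sum_jv_jE_j(u)\\[2pt] 1+q(u)+\sum_jv_jb_j(u)\end{pmatrix}. \tag{4.4}$$

*The run.* Suppose that $x_k=(u_j,\epsilon e_j)$ with $0<\epsilon\le c_2$, and that $\Delta_k=\delta_j$. Then $P_k=1+\epsilon$. For $d=(\alpha\sigma_j,w)$ we have

$$\phi_k(d)=\|\epsilon e_j+w-\alpha\theta\epsilon e_{j+1}\|_1+|1-\alpha\mu|,$$

where $\mu=\theta\epsilon$ if $j\le T-2$, and $\mu=1$ if $j=T-1$. In the first case the trust region restricts $\alpha$ to $[-1,1]$. In the second case it admits $\alpha=1$. In both cases the unique solution is $\alpha=1$, $w=\theta\epsilon e_{j+1}-\epsilon e_j$, which is feasible because $\epsilon<1\le\delta_j$. Hence

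$$x_k+s_k=(u_{j+1},\ \theta\epsilon e_{j+1}),\qquad Ared_k=(1-\theta)\epsilon>0.$$

If $j\le T-2$, then $\|s_k\|_\infty=\Delta_k$ and $r_k=(1-\theta)/(1+\theta)\ge c_2$, so we may take $\Delta_{k+1}=\delta_{j+1}$. If $j=T-1$, then $r_k=(1-\theta)\epsilon/(1+\epsilon)<c_2$, and we take $\Delta_{k+1}=c_4\delta_{T-1}=\delta_0$.

The run that starts at $(u_0,c_2e_0)$ with radius 1 therefore satisfies (2.6) and (i). It has $P^*=1$, and its accumulation points are the points $(u_j,0)$.

*The stationary points.* The map $F$ is affine in $v$, so the linear model at $(u,v)$ has the value $P(u,0)$ at $d=(0,-v)$. By (4.3), $P(u,0)<P(u,v)$ if $v\ne0$. Thus stationary points have $v=0$.

A stationary point $(u,0)$ with $P(u,0)=|1+q(u)|=1$ must have $q'(u)=0$ and $q(u)\in\{0,-2\}$. By the choice of $q$, this means $u\in Z$. This proves (ii), and (iii) follows because $y\notin Z$. □

When $p=1$ we may take $q(u)=u^2(u-1)$. The only stationary points that are not solutions are then $(0,0)$ and $(2/3,0)$, with the distinct values $1$ and $23/27$. Hence the condition $c_1c_4<1$ in Corollary 3.6 is exact.

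The same boundary appears for the Levenberg-Marquardt subproblem.

**Theorem 4.2** *If $c_0=0$ and $c_1c_4\ge1$, there are a $C^\infty$ map $F:\Re^2\to\Re^2$ and a bounded run of Algorithm 2.1, using the Levenberg-Marquardt subproblem and satisfying (2.6), that has exactly two accumulation points, only one of which is stationary.*

**Proof** Choose $\theta\in(0,1)$ with $1-\theta^2>c_2$, and then $K$ so large that

$$\frac{K^2(1-\theta^2)+(1-\theta)^2}{K^2+2}>c_2,\qquad K^2\theta^2-(1-\theta)^2>K^2\theta^4. \tag{4.5}$$

Let $F$ be any $C^\infty$ map with

$$F(u,v)=\begin{cases}\big(Kv(1-\theta u),\ 1+u^2-uv^2\big)&\text{if }u\le1/3,\\ \big(Kv(1-\theta+\theta u),\ u\big)&\text{if }u\ge2/3.\end{cases}$$

Let $x_k=(0,v)$ and $\Delta_k=1$, where $v>0$ is small. All limits below are for $v\to0$. We have $P_k^2=1+K^2v^2$, and for $d=(\alpha,vw)$,

$$\phi_k(d)^2=1+v^2\left[K^2(1-\theta\alpha+w)^2-2\alpha+v^2\alpha^2\right].$$

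The unconstrained minimizer has $\alpha=v^{-2}$, so the solution of (2.1) satisfies $\alpha^2+v^2w^2=1$. On this curve the bracket is at least $-2$, and it tends to $-2$ at the point with $w=\theta-1$ and $\alpha>0$. Hence the solution has $\alpha\to1$ and $w\to\theta-1$. Consequently

$$\phi_k(s_k)^2=1-(2+o(1))v^2,\qquad P(x_k+s_k)^2=1+\left(K^2\theta^2-(1-\theta)^2+o(1)\right)v^2.$$

So $r_k$ tends to the fraction in (4.5). The step is successful, and we take $\Delta_{k+1}=1/c_4\le c_1$.

At $x_{k+1}=(\alpha,(1+w)v)$ the Newton step leads to $(0,v')$, where

$$v'=\frac{\theta\alpha(1+w)v}{1-\theta+\theta\alpha}=(\theta^2+o(1))v.$$

Its length tends to $1<\Delta_{k+1}$, so it is the trial step. By the second inequality in (4.5), $Ared_{k+1}>0$. Also $Ared_{k+1}\to0$ and $Pred_{k+1}\to1$. The step is thus accepted but unsuccessful, and we take $\Delta_{k+2}=1$.

For a small initial $v$ this pattern repeats forever. The accumulation point $(0,0)$ is stationary, and $(1,0)$ is not. □

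## 5. Generic Convergence

For $w=(A,b)\in\Re^{m\times n}\times\Re^m$, let

$$F_w(x)=F(x)+Ax+b. \tag{5.1}$$

We identify $w$ with a point of $\Re^N$, where $N=m(n+1)$. The next lemma shows that the hypothesis of Corollary 3.6 holds for Lebesgue almost every $w$. The idea of combining a parametrization of $\partial h$ with a Sard-type theorem for Lipschitz maps is used by Drusvyatskiy and Lewis (2011) for convex problems.

**Lemma 5.1** *If $J$ is locally Lipschitz, then for almost every $w$ no two stationary points of $h(F_w(\cdot))$ share a positive value.*

**Proof** A point $x$ is stationary if and only if

$$(J(x)+A)^T\lambda=0\quad\text{for some }\lambda\in\partial h(z),\qquad z=F_w(x). \tag{5.2}$$

If $h(z)>0$, then $\lambda\ne0$. By Moreau (1965), the pairs with $\lambda\in\partial h(z)$ are parametrized by $\zeta=z+\lambda\in\Re^m$, and both $z(\zeta)$ and $\lambda(\zeta)$ are Lipschitz.

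Fix $l\in\{1,\dots,m\}$. Let $O_l\subset\Re^N$ be the open set of triples $\xi=(x,\zeta,\hat A)$ such that the $l$-th component of $\lambda(\zeta)$ is nonzero. Here $\hat A$ lists the rows of $A$ other than the $l$-th. The two equations in (5.2) determine the remaining row of $A$ and then $b$. This defines a locally Lipschitz map $\Psi_l:O_l\to\Re^N$, $\xi\mapsto w$. Every stationary point with positive value arises in this way for some $l$.

By Rademacher's theorem and the area formula (Evans and Gariepy (1992)), the points where the derivative of $\Psi_l$ is singular or does not exist are mapped to a null set. Every other point belongs, for some integer $\nu\ge1$, to the relatively closed set

$$\left\{\xi\in O_l:\ \|\Psi_l(\xi')-\Psi_l(\xi)\|_2\ge\tfrac1\nu\|\xi'-\xi\|_2\ \text{ whenever }\xi'\in O_l,\ \|\xi'-\xi\|_2<\tfrac1\nu\right\}.$$

This set is a countable union of compact sets of diameter less than $1/\nu$, and on each of them $\Psi_l$ has a Lipschitz inverse. We obtain countably many compact sets $W_i\subset\Re^N$, carrying Lipschitz maps $x^i(w)$ and $\lambda^i(w)\ne0$ that satisfy (5.2). For almost every $w$, each stationary point with positive value is one of the points $x^i(w)$.

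Let $V_i(w)=h(F_w(x^i(w)))$. Take $w,w'\in W_i$, and let $x,z,\lambda$ and $x',z',\lambda'$ be the corresponding quantities in (5.2). Then

$$\lambda^T(z'-z)\le h(z')-h(z)\le\lambda'^T(z'-z),$$

$$z'-z=(J(x)+A)(x'-x)+(A'-A)x+b'-b+O(\|w'-w\|_2^2).$$

Together with (5.2), these relations give

$$V_i(w')-V_i(w)=\lambda^T\left[(A'-A)x+b'-b\right]+O(\|w'-w\|_2^2). \tag{5.3}$$

Since $\lambda\ne0$, the linear term in (5.3) determines both $\lambda$ and $x$.

Let $W_{ij}$ be the Borel set of $w\in W_i\cap W_j$ with $x^i(w)\ne x^j(w)$ and $V_i(w)=V_j(w)$. At a point $w\in W_{ij}$, the linear terms for $i$ and $j$ differ. Subtracting the two expansions, we see that the part of $W_{ij}$ within distance $\epsilon$ of $w$ lies in a slab of width $O(\epsilon^2)$. Thus $W_{ij}$ has density zero at each of its points, and it is null by the Lebesgue density theorem. There are only countably many sets $W_{ij}$, so the lemma follows. □

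**Theorem 5.2** *Let $J$ be locally Lipschitz. For almost every $w$, the following holds for every run of Algorithm 2.1 on $F_w$ that satisfies Assumption 3.1, (2.5), $c_0\ge0$ and $c_1c_4<1$: either $F_w(x_k)\to0$, or $\{x_k\}$ converges to a stationary point. If $m\ge n$ and all $B_k$ are positive semi-definite, then $\{x_k\}$ converges in both cases.*

**Proof** The first statement follows from Lemma 5.1 and Corollary 3.6.

Let $m\ge n$. By the theorems of Sard and Fubini, for almost every $w$ the Jacobian of $F_w$ has rank $m$ at every zero of $F_w$. Suppose that $F_w(x_k)\to0$. Then $m=n$, and the accumulation points are nonsingular zeros, hence finite in number.

Use $F_k$ and $J_k$ for the perturbed system. As $B_k$ is positive semi-definite, $h(F_k+J_ks_k)\le h(F_k)\to0$. The convex function $h$ has its only minimizer at zero, so $F_k+J_ks_k\to0$. The inverses $J_k^{-1}$ exist and are bounded for large $k$, so $s_k\to0$. A bounded sequence with vanishing steps and finitely many accumulation points converges. □

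The condition $c_1c_4<1$ cannot be weakened here either.

**Theorem 5.3** *Let $c_0=0$, $c_1c_4\ge1$ and $h=\|\cdot\|_1$. There is a polynomial map $F:\Re\to\Re^2$ such that, for every sufficiently small $w$, some bounded run of Algorithm 2.1 on $F_w$, with bounded $B_k$ and satisfying (2.6), has a non-stationary accumulation point.*

**Proof** Choose $0<\theta<1-c_2$, and let

$$F(x)=\left(x,\ \ 2-x+\tfrac12x(x-1)\big((1+\theta)x-1\big)\right).$$

For $w=0$ we have $P(0)=P(1)$. The one-sided slopes of $P$ at 0 are $-3/2$ and $1/2$, and $P'(1)=\theta/2$.

Fix a small $w$, and let $P=h(F_w(\cdot))$. The first component of $F_w$ has a zero $z$ near 0, at which $P$ has one-sided slopes $-a_-$ and $a$ with $a_->a>0$. By the implicit function theorem there is $y$ near 1 with $P(y)=P(z)$. Its slope $a'=P'(y)$ is positive, and $1-a'/a>c_2$. Put $\Delta=y-z$. The linearization of the second component of $F_w$ is positive at all the steps evaluated below.

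Let $x_k=z+\epsilon$ and $\Delta_k=\Delta$, where $\epsilon>0$ is small. Determine the number $B_k$ by

$$\phi_k(\Delta)=\phi_k(-\epsilon)-\epsilon^2.$$

As $\epsilon\to0$, we have $B_k\to-2a/\Delta<0$ and $\phi_k(-\Delta)-\phi_k(\Delta)\to(a_--a)\Delta>0$. The model is strictly concave on $[-\Delta,-\epsilon]$ and on $[-\epsilon,\Delta]$, so $s_k=\Delta$. Moreover,

$$Pred_k=a\epsilon+O(\epsilon^2),\qquad Ared_k=(a-a')\epsilon+O(\epsilon^2).$$

The step is successful, $x_{k+1}=y+\epsilon$, and we take $\Delta_{k+1}=\Delta/c_4$.

Now put $s=z+\epsilon^2-x_{k+1}$ and $B_{k+1}=-P'(x_{k+1})/s$. Then $B_{k+1}\to a'/\Delta>0$. The model is strictly convex, $\phi_{k+1}'(s)=0$ and $|s|<\Delta_{k+1}$, so $s_{k+1}=s$. We have $Ared_{k+1}=a'\epsilon+O(\epsilon^2)$ and $Pred_{k+1}\to a'\Delta/2$. The step is accepted but unsuccessful, and we take $\Delta_{k+2}=\Delta$.

The pattern now repeats with $\epsilon^2$ in place of $\epsilon$. Hence the non-stationary point $y$ is an accumulation point. □

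## 6. Discussion

The values of $c_1$ and $c_4$ play no role in weak convergence, nor in strong convergence with $c_0>0$. With $c_0=0$ and rule (2.5) they do matter. For problems whose positive stationary values are distinct, the factors $2$ and $1/4$ give strong convergence under Assumption 3.1, while the factors $2$ and $1/2$ may not. By Theorem 3.8(b), the second pair becomes safe for these problems if the contraction is applied to the step length instead of the radius.

Apart from Theorem 3.8(a), Section 3 uses the optimality of $s_k$ only through (2.8). Its other results therefore hold for feasible steps that achieve a fixed fraction of that bound. The proofs of Theorems 3.5 and 3.8 do not use the positivity of $h$. With $m=1$ and $h(t)=t$, they apply to the usual trust region method for smooth unconstrained minimization.

We have not determined the exact threshold when $p\ge3$ and $c_1<(1+\sqrt5)/2$. In that range Theorem 3.5 is proved only as a sufficient condition.
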